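# Beyond Variance: Higher-Order Bounds for Distributional Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributional reinforcement learning (DistRL) is known to have second-order bounds, which scale with the variance of the return. Wang et al. (2024) asked whether it can reach higher orders. We show that it reaches every order, online and offline, with general function approximation. If the function class is Bellman complete for the first $m$ moments, our algorithm has an $m$-th order bound. The cases $m=1,2$ are the small-loss and variance bounds. For every $m$ and every family of return distributions, we determine the minimax regret up to horizon and logarithmic factors. Each added moment can lower it from $\sqrt K$ to $\log K$. At infinite order, MDPs whose randomness has known odds and is visible in the return become as easy as deterministic ones. Regret is logarithmic despite constant variance, and offline RL has a $1/N$ rate with no completeness assumption. On such MDPs, a learner that reads only $m$ moments from the same class can be forced to incur $\sqrt K$ regret online, and has no offline guarantee independent of the number of states.

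## 1 Introduction

DistRL predicts the whole law of the return and then acts on its mean (Bellemare et al., 2017). One explanation of why this helps is statistical. Wang et al. (2023) proved first-order bounds for DistRL, which scale with the expected cost. Wang et al. (2024) proved second-order bounds, which scale with the variance and give logarithmic regret when returns are deterministic.

This explanation involves only two moments. Moreover, in bandits and regression, variance bounds have since been obtained from a class of means alone. What, then, is the rest of the distribution worth? Wang et al. (2024) close their paper by asking whether bounds of higher order exist.

We show that they exist at every order. The variance is the price of excluding one kind of alternative, a *tilt*, which keeps the outcomes and slightly changes their odds. When the function class or the rules of the task exclude tilts, learning can be much faster. Suppose, for example, that a cost equals $\mu\pm\frac14$ according to a fair coin. Its variance is $\frac1{16}$, yet a few samples identify $\mu$ exactly. Four moments already certify that the cost has this form.

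The paper makes four contributions.

1. We prove $m$-th order bounds for every $m\le\infty$, assuming Bellman completeness only for $m$ moments (Theorems 5.1 and 6.1). They contain the second-order bound and can be logarithmic in $K$ when it is $\sqrt K$.
2. For MDPs with known odds whose returns identify the random outcomes, we prove logarithmic regret (Corollary 5.2). Offline, we prove a $1/N$ rate from realizability alone (Theorem 6.2).
3. We characterize the minimax regret at every order (Theorem 7.1). The hierarchy is strict at each level (Theorem 7.2). With uniform noise at every step, the leading term is $\sqrt{dK}/m$, where $d$ is the eluder dimension (Theorem 7.3).
4. We separate DistRL from all learners that use a fixed number of moments, including all value-based learners (Theorem 7.4).

## 2 Related Works

**First- and second-order bounds.** Our starting point is Wang et al. (2024), which builds on Foster and Krishnamurthy (2021) and Wang et al. (2023). First-order bounds are also available from the log loss on means (Ayoub et al., 2024). Jia et al. (2024), Pacchiano (2025) and Li and Jun (2025) obtain second-order bounds in bandits and regression without modeling distributions. Recent refinements for linear models (H. Zhao et al., 2026; Q. Zhao et al., 2026) are still expressed through variances. Jia et al. (2024) show that the bandit bound of Wang et al. (2024) cannot be improved as a function of dimension and variance. Our bounds depend on more than these two quantities.

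**Moments in DistRL.** The first $m$ moments are closed under the Bellman operator (Rowland et al., 2019). Cho et al. (2025) assume completeness for such statistics, essentially our Assumption 3.1, and prove worst-case $\sqrt K$ regret. We determine how the extra moments change the regret for the mean.

**Beating the variance in estimation.** Extra moment restrictions improve asymptotic efficiency (Chamberlain, 1987), and Hellinger moduli govern many estimation rates (Donoho and Liu, 1991; Compton and Valiant, 2025). Kleinberg et al. (2019) exploit noise of known shape, such as a point mass, in metric bandits. Our tests are tests between convex sets in the tradition of Le Cam and Birgé; see Goldenshluger et al. (2015).

**Offline RL without completeness.** Foster et al. (2022) proved that value realizability and coverage do not suffice for offline RL. The second half of Theorem 7.4 adapts their planted-subset construction.

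## 3 Preliminaries

**Reinforcement learning.** An MDP has a countable state space $\mathcal X$, a finite action space and horizon $H$. At step $h$, the cost and next state are drawn from $P_h(c,x'\mid x,a)$. Costs are nonnegative and sum to at most $1$. Policies are deterministic and may depend on the step. Let $Z_h^\pi(x,a)$ be the law of the cost-to-go, let $Z^\pi(x)=Z_1^\pi(x,\pi(x))$, and let $V^\pi(x)$ be its mean. A star denotes the optimal policy. For a law $p$, we write $\bar p$ for its mean and $p[g]$ for the expectation of $g$. The symbols $\lesssim,\gtrsim$ hide universal constants.

*Online*, an adversary picks the initial state $x_{1,k}$ in each of $K\ge2$ episodes, and the learner runs a policy $\pi^k$. The regret is
$$\mathrm{Reg}(K)=\sum_{k=1}^K V^{\pi^k}(x_{1,k})-V^\star(x_{1,k}).$$
*Offline*, the learner receives, independently for each $h$, $N$ i.i.d. transitions with $(x,a)\sim\nu_h$. The initial state has a known law, and $V^\pi=\mathbb E V^\pi(x_1)$. The coverage coefficient $C^\pi$ is the largest ratio between the step-$h$ occupancy of $\pi$ and $\nu_h$, over all $h$.

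**Distributional RL.** The learner has a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$. Each $f_h\in\mathcal F_h$ maps $(x,a)$ to a law on $[0,1]$, called a *prediction*, and $f_{H+1}$ is the point mass at $0$. For a transition $(x,a,c,x')$, the *target* is $c+y$ with $y\sim f_{h+1}(x',\pi(x'))$. Its law is $\mathcal T_h^\pi f_{h+1}(x,a)$. We write $\mathcal T_h^\star$ when $\pi$ is greedy for $\bar f_{h+1}$. All ties are broken in a fixed order.

We assume that targets lie in $[0,1]$. This is automatic under distributional completeness, and can otherwise be arranged by halving all costs and predictions.

**Moments.** Write $p\equiv_m q$ if $p$ and $q$ have the same first $m$ moments, where $1\le m\le\infty$. This relation is preserved by common shifts and by mixtures. On a bounded interval, $\equiv_\infty$ is equality.

**Assumption 3.1 ($m$-completeness).** For every $h$ and $f_{h+1}\in\mathcal F_{h+1}$, some $g\in\mathcal F_h$ satisfies $g(x,a)\equiv_m\mathcal T_hf_{h+1}(x,a)$ for all $(x,a)$.

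Online we require this for $\mathcal T=\mathcal T^\star$. Offline we require it for $\mathcal T=\mathcal T^\pi$, for each $\pi$ in a finite class $\Pi$. The case $m=1$ is ordinary Bellman completeness of the means. The case $m=\infty$ is the distributional completeness used by Wang et al. (2024).

**Distances.** Let
$$D_\triangle(p,q)=\int\frac{(p-q)^2}{p+q},\qquad \mathrm{Hel}^2(p,q)=\int(\sqrt p-\sqrt q)^2,$$
so that $\mathrm{Hel}^2\le D_\triangle\le 2\,\mathrm{Hel}^2$. We need versions of these that depend only on $m$ moments. For laws on $[0,1]$, define
$$D_m(p,q)=\min\{D_\triangle(p',q'):\ p'\equiv_m p,\ q'\equiv_m q,\ \ p',q'\text{ laws on }[0,1]\}.$$
To add errors across steps we also need a triangle inequality. For laws on $[0,2]$, define
$$\rho_m(p,q)=\inf\sum_{i=1}^n\mathrm{Hel}(p_i,q_i),$$
where the infimum is over finite chains of laws on $[0,2]$ with $p\equiv_mp_1$, $q_i\equiv_mp_{i+1}$ and $q_n\equiv_mq$. Then $\rho_m$ is a pseudometric, it is nondecreasing in $m$, and $\rho_m^2\le D_m$. Also $D_\infty=D_\triangle$ and $\rho_\infty=\mathrm{Hel}$.

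## 4 Warmup: Higher-Order Bounds in One Step

In a contextual bandit, optimism bounds each round's regret by $\bar p-\bar q$, where $p$ is the true cost law and $q$ is the optimistic prediction. We therefore need an inequality that bounds this difference by a distance, and a test that makes the distance small.

Fix a family $\mathcal P$ of laws on $[0,1]$, representing the predictions that the learner considers possible.

**Definition 4.1 (Order-$m$ variance).** For $b\ge0$, let $\mathrm{Var}_{m,b}(p)$ be the least $v\in[0,\infty]$ such that
$$|\bar p-\bar q|\le 2\sqrt v\,\rho_m(p,q)+b\,\rho_m(p,q)^2\qquad\text{for all }q\in\mathcal P.$$

The next lemma makes this quantity easy to bound.

**Lemma 4.2.** Let $g,\psi$ be polynomials of degree at most $m$ with $g^2\le\psi\le b^2$ on $[0,2]$. Then
$$|p[g]-q[g]|\le2\sqrt{p[\psi]}\,\rho_m(p,q)+b\,\rho_m(p,q)^2.$$

*Proof.* Take a chain from $p$ to $q$. Let $\epsilon_i=\mathrm{Hel}(p_i,q_i)$ and $s_i=\epsilon_1+\dots+\epsilon_i$. The Minkowski and Cauchy–Schwarz inequalities give
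$$\Big|\sqrt{p_i[\psi]}-\sqrt{q_i[\psi]}\Big|\le b\epsilon_i,\qquad |p_i[g]-q_i[g]|\le\Big(\sqrt{p_i[\psi]}+\sqrt{q_i[\psi]}\Big)\epsilon_i .$$
The expectations of $g$ and $\psi$ do not change across $\equiv_m$. Hence
$$|p[g]-q[g]|\le\sum_i\Big(2\sqrt{p[\psi]}+b(s_{i-1}+s_i)\Big)\epsilon_i=2\sqrt{p[\psi]}\,s_n+bs_n^2 .$$
Take the infimum over chains. ∎

**Proposition 4.3.** Let $Z\sim p$ take values in $[0,1]$.

**(a) First order.** For all $m\geq 1$, $\mathrm{Var}_{m,2}(p)\le2\bar p$.

**(b) Second order.** For all $m\ge2$, $\mathrm{Var}_{m,2}(p)\le\mathrm{Var}(p)$.

**(c) Order $2J$.** Let $v_0=1$ and $v_j=\min_{a_1,\dots,a_j}\mathbb E\prod_{i\le j}(Z-a_i)^2$. Suppose $m\ge2J$, $v_{J-1}>0$, and every $q\in\mathcal P$ agrees to order $2J$ with a translate of $p$. Then, for a universal constant $C$ and $b=C^J/v_{J-1}$,
$$\mathrm{Var}_{m,b}(p)\le\frac{4^{J-1}v_J}{(Jv_{J-1})^2}.$$

**(d) Infinite order.** Let $0\in\mathcal M\subset[0,1]$, and let $\mathcal P\ni p$ consist of discrete laws whose atoms have masses in $\mathcal M$. For $B\ge1$, call $w\in\mathcal M$ *$B$-isolated* if $w+w'\le B|w-w'|$ for every other $w'\in\mathcal M$. Then
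$$\mathrm{Var}_{\infty,2B}(p)\le\mathbb E\big[(Z-\bar p)^2\,\mathbf 1\{p(Z)\text{ is not }B\text{-isolated}\}\big].$$

**(e) Tilts.** If $\mathcal P$ contains the law $(1-\lambda(z-\bar p))\,p(dz)$ for all small $\lambda>0$, then $\mathrm{Var}_{m,b}(p)\ge\mathrm{Var}(p)$ for all $m$ and $b$.

The proof is in Appendix A. The quantity $v_1$ is the variance, and $v_J$ vanishes exactly when $Z$ takes at most $J$ values. For $J=2$, part (c) reads
$$\mathrm{Var}_{4,b}(p)\le\text{kurtosis}-\text{skewness}^2-1 ,$$
which is small for sharply bimodal laws, even when their variance is large. Part (e) shows that some restriction on $\mathcal P$ is needed to improve on the variance. This agrees with the finding of Lyle et al. (2019) that tabular DistRL behaves like ordinary RL.

For finite $m$ the class need not contain the true law, so we replace the log-likelihood ratio by a test that is valid for all laws with the predicted moments.

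**Lemma 4.4 (Moment tests).** For all laws $p,q$ on $[0,1]$ there are bounded functions $T_{p,q}=-T_{q,p}$ such that
$$p'\big[e^{-T_{p,q}}\big]\le e^{-D_m(p,q)/16}\qquad\text{for every law }p'\equiv_mp\text{ on }[0,1].$$

*Proof.* Pointwise maximization and the density of continuous functions in $L^2$ give
$$D_\triangle(p',q')=\sup_u\ \big\{p'[2u-u^2]+q'[-2u-u^2]\big\},$$
over continuous $u:[0,1]\to[-1,1]$. The objective is concave and continuous in $u$, and affine and weakly continuous in $(p',q')$. The two moment classes are convex and weakly compact. So the minimum defining $D_m$ is attained, and Sion's minimax theorem gives a $u$ for which
$$\alpha=\min_{p'\equiv_mp}p'[2u-u^2]\quad\text{and}\quad\alpha'=\min_{q'\equiv_mq}q'[-2u-u^2]$$
satisfy $\alpha+\alpha'\ge D_m(p,q)/2$. If $D_m(p,q)=0$, take $u=0$.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $p'[e^{-u/2}]\le e^{-\alpha/4}$ and $q'[e^{u/2}]\le e^{-\alpha'/4}$. Set $T_{p,q}=u/2-(\alpha-\alpha')/8$ and $T_{q,p}=-T_{p,q}$. Both $p'[e^{-T_{p,q}}]$ and $q'[e^{-T_{q,p}}]$ are then at most $e^{-(\alpha+\alpha')/8}$. ∎

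## 5 Higher-Order Bounds for Online DistRL

Our algorithm follows the optimistic template of GOLF (Jin et al., 2021) and O-DISCO (Wang et al., 2023). For the $i$-th transition at step $h$ and each $f_{h+1}$, draw one target $z^f_{h,i}$ and store it. Define
$$\mathrm{ConfSet}_m=\Big\{f\in\mathcal F:\ \sum_iT_{g(x_{h,i},a_{h,i}),\,f_h(x_{h,i},a_{h,i})}(z^f_{h,i})\le\beta\ \text{ for all }h\text{ and }g\in\mathcal F_h\Big\},$$
where $\beta=\ln(3H\max_h|\mathcal F_h|^2/\delta)$. Thus $f$ is kept until some challenger $g$ gathers evidence exceeding $\beta$ against it.

Call $f$ *admissible* if every $f_1(x,a)$ agrees to order $m$ with a member of $\mathcal P$. If $\mathcal P$ is the set of all predictions of $\mathcal F_1$, every $f$ is admissible, and so is $Z^\star$ under Assumption 3.1. A smaller $\mathcal P$ expresses further knowledge of the task. The proofs are unchanged if $\mathcal P$ depends on $(x,a)$.

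> **Algorithm 1: $m$-DISCO.**
> **Input:** $K$, $\mathcal F$, $m$, $\mathcal P$, $\beta$.
> For $k=1,\dots,K$:
> 1. Observe $x_{1,k}$.
> 2. Choose an admissible $f^k\in\mathrm{ConfSet}_m$ minimizing $\min_a\bar f_1(x_{1,k},a)$.
> 3. Run the greedy policy $\pi^k$ of $f^k$.
> 4. Draw targets for the new transitions and update $\mathrm{ConfSet}_m$.

We use the complexity measure of Wang et al. (2023, 2024), with $D_m$ in place of $D_\triangle$. Define the error
$$e_h^f(x,a)=D_m\big(f_h(x,a),\mathcal T_hf_{h+1}(x,a)\big).$$
Consider the step-$h$ occupancies of greedy policies from all initial states. A sequence $\mu_1,\dots,\mu_n$ of these is *$\epsilon$-independent* if for each $t$ there is an $f$ with
$$\mathbb E_{\mu_t}e_h^f>\epsilon\ge\sum_{i<t}\mathbb E_{\mu_i}e_h^f .$$
Let $d\ge1$ bound the length of such sequences for all $h$ and all $\epsilon\ge1/K$. This is the $\ell_1$-distributional eluder dimension. Put
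$$\Gamma=40\,d\beta\ln(2K).$$

**Theorem 5.1 (Order-$m$ bounds for online RL).** Suppose $\mathcal F$ is $m$-complete and $Z^\star$ is admissible. With probability at least $1-\delta$, simultaneously for all $b\ge0$,
$$\mathrm{Reg}(K)\le2H\sqrt{\Gamma\sum_{k=1}^K\mathrm{Var}_{m,b}\big(Z^{\pi^k}(x_{1,k})\big)}+bH^2\Gamma .$$

For $m\ge2$ and any $\mathcal P$, Proposition 4.3(b) turns this into the second-order regret bound, with $H^2$ in place of $H^{2.5}$ in the additive term. Parts (c) and (d) give the higher-order bounds.

### 5.1 On MDPs with known odds

In many games and simulators, the outcome $(c,x')$ is an unknown function of $(x,a)$ and a random draw with known odds. The next result needs no assumption on $\mathcal F$ beyond that of Wang et al. (2024).

**Corollary 5.2.** Suppose $\mathcal F$ is $\infty$-complete and each step is driven by one roll of a fair $J$-sided die. Let $\mathrm{Var}^{>n}$ denote the contribution to the variance from those return values that more than $n$ of the $J^H$ roll sequences produce. There is a choice of $\mathcal P$, depending only on $J$ and $H$, such that with probability at least $1-\delta$, for all integers $n\ge1$,
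$$\mathrm{Reg}(K)\le2H\sqrt{\Gamma\sum_k\mathrm{Var}^{>n}\big(Z^{\pi^k}(x_{1,k})\big)}+(4n+2)H^2\Gamma .$$
If different sequences give different returns under every policy and initial state, then $\mathrm{Reg}(K)\le6H^2\Gamma$. Under the same condition, a coin with known bias $\theta\ne\frac12$ gives $\mathrm{Reg}(K)\le2H^2\Gamma/|1-2\theta|$.

*Proof.* Apply Proposition 4.3(d), with $\mathcal P$ the set of all discrete laws with masses in $\mathcal M$. For the die, let $\mathcal M$ be the multiples of $J^{-H}$. The mass $iJ^{-H}$ is $(2i+1)$-isolated. For the coin, let $\mathcal M=\{0\}\cup\{\theta^i(1-\theta)^{H-i}:0\le i\le H\}$. Every element is $|1-2\theta|^{-1}$-isolated. ∎

Regret is thus logarithmic in $K$ although the variance may be constant, the optimal cost may be large, and there may be no action gap.

### 5.2 Proof of Theorem 5.1

Wang et al. (2024) compare predicted and true variances by an induction over steps. We instead compare the laws themselves, which handles all orders at once. The telescoping is similar to the total variation argument of Wu et al. (2023).

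**Lemma 5.3 (Change of law).** For any $f$, $\pi$ and $x$, with errors defined through $\mathcal T^\pi$,
$$\rho_m\big(f_1(x,\pi(x)),Z^\pi(x)\big)^2\le H\sum_{h=1}^H\mathbb E_{\pi,x}\big[e_h^f(x_h,a_h)\big].$$

*Proof.* Run $\pi$ from $x$. Let $\eta_h$ be the law of $c_1+\dots+c_{h-1}+y$, where $y\sim f_h(x_h,a_h)$. Then $\eta_1=f_1(x,\pi(x))$ and $\eta_{H+1}=Z^\pi(x)$. By the Markov property, drawing $y\sim\mathcal T_h^\pi f_{h+1}(x_h,a_h)$ instead produces $\eta_{h+1}$.

At each $(x_h,a_h)$, replace these two conditional laws by a pair attaining $D_m$. This gives laws $\eta'\equiv_m\eta_h$ and $\eta''\equiv_m\eta_{h+1}$ on $[0,2]$. Since $\mathrm{Hel}^2$ is jointly convex and shift invariant,
$$\rho_m(\eta_h,\eta_{h+1})^2\le\mathrm{Hel}^2(\eta',\eta'')\le\mathbb E_{\pi,x}\big[e_h^f(x_h,a_h)\big].$$
The triangle and Cauchy–Schwarz inequalities finish the proof. ∎

The next two lemmas are proved in Appendix B. Let $\mu_{h,i}$ be the law of $(x_{h,i},a_{h,i})$ conditional on everything that precedes the $i$-th episode or sample. Online, this includes $x_{1,i}$ and $\pi^i$.

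**Lemma 5.4 (Confidence set).** Under Assumption 3.1, with probability at least $1-\delta$, the following hold at all times.

1. $\mathrm{ConfSet}_m$ contains an $f^\circ$ that agrees to order $m$ with $Z^\star$, or with $Z^\pi$ if $\mathcal T=\mathcal T^\pi$.
2. Every $f\in\mathrm{ConfSet}_m$ satisfies $\sum_i\mathbb E_{\mu_{h,i}}e_h^f\le36\beta$ for all $h$, where the sum is over the samples collected so far.

**Lemma 5.5 (Eluder bound).** On the same event, $\sum_{k=1}^K\mathbb E_{\mu_{h,k}}e_h^{f^k}\le\Gamma$ for every $h$.

Now let $p_k=Z^{\pi^k}(x_{1,k})$ and $q_k=f_1^k(x_{1,k},\pi^k(x_{1,k}))$. Since $f^\circ$ is admissible, $\bar q_k\le V^\star(x_{1,k})$. Since $f^k$ is admissible, Definition 4.1 applies to $q_k$ and gives
$$\mathrm{Reg}(K)\le\sum_k(\bar p_k-\bar q_k)\le\sum_k\Big(2\sqrt{\mathrm{Var}_{m,b}(p_k)}\,\rho_m(p_k,q_k)+b\,\rho_m(p_k,q_k)^2\Big).$$
Lemmas 5.3 and 5.5 give $\sum_k\rho_m(p_k,q_k)^2\le H^2\Gamma$. The theorem follows by Cauchy–Schwarz. ∎

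## 6 Higher-Order Bounds for Offline DistRL

Following Xie et al. (2021), we form a set $\mathcal F_\pi$ of plausible hypotheses for each policy and output
$$\hat\pi\in\arg\min_{\pi\in\Pi}\ \max_{f\in\mathcal F_\pi}\ \mathbb E\,\bar f_1(x_1,\pi(x_1)).\tag{1}$$

**Theorem 6.1 (Order-$m$ bounds for offline RL).** Suppose $\mathcal F$ is $m$-complete and $Z^\pi$ is admissible for every $\pi\in\Pi$. Let $\mathcal F_\pi$ be the admissible part of $\mathrm{ConfSet}_m$ for $\mathcal T^\pi$, with $\delta/|\Pi|$ in place of $\delta$ in $\beta$. With probability at least $1-\delta$, for all $\tilde\pi\in\Pi$ and $b\ge0$,
$$V^{\hat\pi}-V^{\tilde\pi}\le12H\sqrt{\frac{C^{\tilde\pi}\beta\;\mathbb E\,\mathrm{Var}_{m,b}(Z^{\tilde\pi}(x_1))}{N}}+\frac{36\,bH^2C^{\tilde\pi}\beta}{N}.$$

*Proof.* Let $f$ be the maximizer in (1) for $\tilde\pi$. Part 1 of Lemma 5.4 gives $V^{\hat\pi}\le\mathbb E\bar f_1(x_1,\tilde\pi(x_1))$. Part 2 and a change of measure give $\mathbb E_{\tilde\pi}e_h^f\le36C^{\tilde\pi}\beta/N$. Apply Lemma 5.3, Definition 4.1 and Cauchy–Schwarz. ∎

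### 6.1 Removing Bellman completeness

In a deterministic MDP, a single transition checks the Bellman equation, so completeness is unnecessary. Distributions extend this property to stochastic MDPs with known odds.

Suppose the kernels are discrete and each logged transition carries its own probability $\lambda=P_h(c,x'\mid x,a)$. Nothing is revealed about the outcomes that did not occur. For a fair die with distinct outcomes, $\lambda$ is a known constant. Say that $f$ *passes* the transition for $\pi$ if
$$\lambda\cdot\mathrm{Law}(c+y)\ \le\ f_h(x,a)\quad\text{as measures},\qquad\text{where } y\sim f_{h+1}(x',\pi(x')).\tag{2}$$

Let $\kappa(\pi)$ be the error probability of the best guess of the trajectory of $\pi$ from its initial state and its return. It is zero whenever different trajectories from the same initial state have different returns.

**Theorem 6.2 (Realizability suffices).** Let $\mathcal F$ be any finite set of sequences $(f_1,\dots,f_H)$ that contains $Z^\pi$ for every $\pi\in\Pi$. Let $\mathcal F_\pi$ consist of those $f$ that pass every logged transition for $\pi$. With probability at least $1-\delta$, for all $\tilde\pi\in\Pi$,
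$$V^{\hat\pi}-V^{\tilde\pi}\le\frac{C^{\tilde\pi}\ln(|\Pi||\mathcal F|/\delta)}{N}+\kappa(\tilde\pi).$$

*Proof.* For $f=Z^\pi$, the left side of (2) is one term of a mixture that equals the right side. So $Z^\pi\in\mathcal F_\pi$ for every $\pi$. It therefore suffices to bound $\mathbb E\bar f_1(x_1,\tilde\pi(x_1))-V^{\tilde\pi}$ for $f\in\mathcal F_{\tilde\pi}$.

Let $\epsilon_h$ be the probability that $f$ fails a step-$h$ sample. Then $f$ survives with probability at most $e^{-N\sum_h\epsilon_h}$. By a union bound, all survivors satisfy $\sum_h\epsilon_h\le\ln(|\Pi||\mathcal F|/\delta)/N$. A trajectory of $\tilde\pi$ contains a failing transition with probability at most $C^{\tilde\pi}\sum_h\epsilon_h$.

Fix $x_1$. If a trajectory $\tau$ with return $z(\tau)$ has no failing transition, then chaining (2) along it gives
$$f_1(x_1,\tilde\pi(x_1))\big(\{z(\tau)\}\big)\ge\mathbb P(\tau\mid x_1).$$
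For each return value, select one most likely trajectory with that return. Let $\zeta$ put mass $\mathbb P(\tau\mid x_1)$ at $z(\tau)$ for each selected $\tau$ with no failing transition. These atoms are distinct, so both $f_1(x_1,\tilde\pi(x_1))$ and $Z^{\tilde\pi}(x_1)$ dominate $\zeta$. Their means therefore differ by at most $1-\zeta([0,1])$. Averaged over $x_1$, this is at most $\kappa(\tilde\pi)+C^{\tilde\pi}\sum_h\epsilon_h$. ∎

**Computation and precision.** Our algorithms search over confidence sets, and we make no claim of computational efficiency. Corollary 5.2 and Theorem 6.2 also require costs and predictions to be represented exactly.

## 7 What Each Moment Is Worth

All lower bounds in this section are on expected performance and allow randomized learners. Omitted proofs are in Appendices C and D.

### 7.1 The minimax regret at every order

For a family $\mathcal P$, define the modulus
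$$\omega_m(s)=\sup_{p,q\in\mathcal P}|\bar p-\bar q|\,\min\Big\{1,\frac{s}{D_m(p,q)}\Big\}.$$

**Theorem 7.1.** Fix any $\mathcal P$, $m\le\infty$ and $H$. Consider $m$-complete classes with all predictions in $\mathcal P$ and dimension at most $d$.

1. With probability at least $1-\delta$, $m$-DISCO has $\mathrm{Reg}(K)\le2HK\,\omega_m(\Gamma/K)$.
2. If $d\ge32$, every learner has regret $\gtrsim K\omega_m(d/K)$ on some such problem with $|\mathcal F|=d$.

*Proof of part 1.* Taking the means of the laws $\eta_h$ in Lemma 5.3 and using optimism gives
$$\mathrm{Reg}(K)\le\sum_{k,h}\mathbb E_{\mu_{h,k}}\big[\overline{\mathcal T_h^\star f^k_{h+1}}-\bar f_h^k\big].\tag{3}$$
By completeness, both laws in each term agree to order $m$ with members of $\mathcal P$. So the integrand is at most $\omega_m(s)(1+e_h^{f^k}/s)$. Apply Lemma 5.5 and set $s=\Gamma/K$. ∎

Since $\omega_m(\lambda s)\le\lambda\omega_m(s)$ for $\lambda\ge1$, the two bounds differ by a factor of at most $O(H\beta\log K)$. On the hard instances, $\beta$ is logarithmic in $d$, $H$ and $1/\delta$.

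### 7.2 The hierarchy is strict

**Theorem 7.2.** For each finite $m\ge2$ there is a family $\mathcal P$ with $\omega_m(s)\le ms$ and $\omega_{m-1}(s)\ge c_m\sqrt s$ for all $s\le1$, where $c_m>0$. For this family, regret is at most $2mH\Gamma$ under $m$-completeness. Under $(m-1)$-completeness it is $\gtrsim c_m\sqrt{dK}$ for $K\ge d\ge32$.

One might expect these gains to disappear over long horizons, since a sum of many noise terms is nearly Gaussian. The next result shows that they persist.

Let $\xi_1,\dots,\xi_H$ be independent and uniform on $[0,w]$, with $w=1/(2H)$. Call $\mathcal F$ a *uniform-noise class* if every $f_h(x,a)$ is the law of $\ell_{f_h}(x,a)+\xi_h+\dots+\xi_H$ for some location $\ell_{f_h}(x,a)$. Write $U_\ell$ for the uniform law on $[\ell,\ell+w]$.

For such a class we remove the future noise before testing. That is, the confidence set uses the target $c+\min_{a'}\ell_{f_{h+1}}(x',a')$ and the prediction $U_{\ell_{f_h}(x,a)}$. The errors $e_h^f$ and the dimension $d$ refer to these laws.

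**Theorem 7.3.** Let $2\le m\le\infty$ and let $H$ be arbitrary. For $m$-complete uniform-noise classes, with probability at least $1-\delta$,
$$\mathrm{Reg}(K)\lesssim\frac{\sqrt{\Gamma K}}{m}+H\Gamma .$$
For $K\ge d\ge32$, every learner has regret $\gtrsim\sqrt{dK}/m+d$ on some such problem with $|\mathcal F_h|=d$ for all $h$.

The leading term is therefore tight in $m$, $H$, $d$ and $K$, up to logarithms.

### 7.3 Moments cannot replace the distribution

An *$m$-moment learner* receives only the first $m$ moments of each prediction in $\mathcal F$. It is otherwise unrestricted. It sees all the data, knows the odds, and knows the family from which the instance is drawn. Value-based learners are the case $m=1$.

**Theorem 7.4.** Fix any finite $m$. In both families below, each step flips at most one fair coin, and $\kappa(\pi)=0$ for all $\pi$.

1. **Online.** Let $K\ge A\ge32$. There is a family of MDPs with $H=O(\log(mK))$, each paired with an $\infty$-complete class of size $A$ and dimension at most $2A$. On every member, $\infty$-DISCO has regret $O(H^2A\log(AH/\delta)\log K)$ with probability at least $1-\delta$. Every $m$-moment learner has regret $\gtrsim\sqrt{AK}$ on some member.
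2. **Offline.** For every $N$ there is a family of MDPs with $H=O(\log(2m))$ and $C^\pi\le4$ for all $\pi$, each paired with a realizable class of size $2$. On every member, the algorithm of Theorem 6.2 has suboptimality at most $4\ln(4/\delta)/N$ with probability at least $1-\delta$. Every $m$-moment learner has suboptimality at least $1/64$ on some member.

The number of moments here can be exponential in the horizon.

### 7.4 The order must be known

Algorithm 1 takes $m$ as input, and no algorithm can adapt to it at no cost.

**Theorem 7.5.** There is a constant $c_0>0$ with the following property. Let $2\le m<\infty$ and $A\le R\le c_0\sqrt{AK}/m$. There is a uniform-noise class with $H=1$ and $A+1$ actions and hypotheses such that any learner with regret at most $R$ whenever the class is $\infty$-complete has regret $\gtrsim AK/(m^2R)$ on some instance where it is $m$-complete.

So a learner that beats the rate $\sqrt{AK}/m$ by some factor when the higher moments are right loses the same factor when they are wrong.

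## 8 Conclusion

DistRL has bounds of every order, and each order is strictly stronger than the one before. The gain over the variance comes from excluding tilts, and the modulus $\omega_m$ measures it. At infinite order, distributions give logarithmic regret and remove the need for completeness on problems where moment-based learners can do neither.

Three questions remain open. Theorem 7.1 leaves a factor $H$ for general families. For finite $m$, we have not shown that the instance-dependent quantity in Theorem 5.1 is the smallest possible. We also do not know whether these rates can be attained efficiently.

# Appendices

## A Proof of Proposition 4.3

**(a)** Apply Lemma 4.2 with $g=z$ and $\psi=2z$.

**(b)** Apply Lemma 4.2 with $g=z-\bar p$ and $\psi=g^2$.

**(c)** Since $v_{J-1}>0$, the support of $p$ has at least $J$ points. So the monic orthogonal polynomials $\phi_0,\dots,\phi_J$ of $p$ are well defined. Their roots lie in $[0,1]$, which gives $p[\phi_j^2]=v_j$ and $|\phi_j|\le2^j$ on $[-1,2]$. Put
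$$g=\frac{\phi_J\phi_{J-1}}{Jv_{J-1}},\qquad\psi=\frac{4^{J-1}\phi_J^2}{(Jv_{J-1})^2}.$$
Both have degree at most $2J$, and $g^2\le\psi$ on $[0,2]$. Orthogonality gives $p[\phi_J'\phi_{J-1}]=Jv_{J-1}$ and $p[\phi_J\phi_{J-1}']=0$, so $p[g']=1$.

Let $q\in\mathcal P$ and $t=\bar q-\bar p$. Then $q[g]=p[g(\cdot+t)]$, and Taylor's theorem gives
$$|t|\le|q[g]-p[g]|+\tfrac12t^2\max_{[-1,2]}|g''| .$$
Lemma 4.2 applied to the pair $(z-1,\,1)$, together with $\rho_m\le\sqrt2$, gives $|t|\le4\rho_m(p,q)$. Both $\sqrt\psi$ and $|g''|$ are at most $C_1^J/v_{J-1}$ on $[-1,2]$, for a universal $C_1$. Applying Lemma 4.2 to $(g,\psi)$ completes the proof.

**(d)** Write $\bar p-\bar q=\sum_z(z-\bar p)(p(z)-q(z))$, and let $\Delta_z=|\sqrt{p(z)}-\sqrt{q(z)}|$. Suppose $p(z)\ne q(z)$. If $p(z)$ is $B$-isolated, which includes the case $p(z)=0$, then
$$|p(z)-q(z)|\le B\,\frac{(p(z)-q(z))^2}{p(z)+q(z)}\le2B\Delta_z^2 .$$
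At every other $z$, use $|p(z)-q(z)|\le2\sqrt{p(z)}\,\Delta_z+\Delta_z^2$. Now sum over $z$, applying Cauchy–Schwarz to the terms linear in $\Delta_z$ and $|z-\bar p|\le1$ to the quadratic terms.

**(e)** The tilt $q_\lambda$ satisfies $\bar p-\bar q_\lambda=\lambda\mathrm{Var}(p)$ and
$$\rho_m(p,q_\lambda)\le\mathrm{Hel}(p,q_\lambda)=(1+o(1))\,\tfrac{\lambda}{2}\sqrt{\mathrm{Var}(p)}.$$
Substitute these into Definition 4.1 and let $\lambda\to0$. ∎

## B Proofs of the RL Lemmas

**Proof of Lemma 5.4.** For each $h$ and $f_{h+1}$, fix a function $g^\circ\in\mathcal F_h$ given by Assumption 3.1. Fix also $f_h\in\mathcal F_h$. Let $S_i$ be the value of $T_{g^\circ,f_h}$ on the $i$-th sample.

Given $(x_{h,i},a_{h,i})$, the law of the target agrees to order $m$ with $g^\circ(x_{h,i},a_{h,i})$. Lemma 4.4 and the inequality $e^{-y/16}\le1-y/18$ on $[0,2]$ give
$$\mathbb E[e^{-S_i}\mid\text{past}]\le\mathbb E_{\mu_{h,i}}\big[\exp(-e_h^f/16)\big]\le\exp\big(-\mathbb E_{\mu_{h,i}}e_h^f/18\big).$$
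Apply Ville's inequality to the resulting supermartingale and take a union bound over $(h,f_h,f_{h+1})$. With probability at least $1-\delta$, for all such triples and all $n$,
$$\sum_{i\le n}S_i\ge\frac1{18}\sum_{i\le n}\mathbb E_{\mu_{h,i}}e_h^f-\beta.\tag{4}$$
If $f\in\mathrm{ConfSet}_m$, the left side is at most $\beta$. This proves part 2.

For part 1, define $f_h^\circ$ backward in $h$ as the function $g^\circ$ chosen for $f_{h+1}^\circ$. By induction it agrees to order $m$ with the true return law. In the optimality case, the induction uses that equal means give equal greedy actions. For any challenger $g$, apply (4) to $(h,g,f_{h+1}^\circ)$. Antisymmetry gives
$$\sum_iT_{g,f_h^\circ}=-\sum_iT_{f_h^\circ,g}\le\beta,$$
so $f^\circ\in\mathrm{ConfSet}_m$. ∎

**Proof of Lemma 5.5.** This is the counting argument of Russo and Van Roy (2013). Fix $h$ and $\epsilon\ge1/K$. Go through the episodes $k$ with $\mathbb E_{\mu_{h,k}}e_h^{f^k}>\epsilon$ in order. Place each in the first of a list of initially empty buckets $I$ for which $\sum_{i\in I}\mathbb E_{\mu_{h,i}}e_h^{f^k}\le\epsilon$.

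By Lemma 5.4, an episode skips at most $36\beta/\epsilon$ buckets. Each bucket is $\epsilon$-independent, so it has at most $d$ elements. There are therefore at most $d(1+36\beta/\epsilon)$ such episodes. Integrating over $\epsilon\in[1/K,2]$ bounds the sum by
$$1+d\big(2+36\beta\ln(2K)\big)\le\Gamma. \qquad ∎$$

## C Proofs for the Hierarchy

We first record a standard bandit lower bound in the form we need.

**Lemma C.1.** Consider $A\ge32$ arms. One arm, chosen uniformly at random, produces observations from $q$, and all others produce observations from $p$. Suppose $\mathrm{Hel}^2(p,q)\le D$ with $0<D\le2$, and each pull of a $p$-arm incurs regret $t$. Then every learner has expected regret at least $\frac t{256}\min\{K,A/D\}$.

*Proof.* Let $N_j$ count the pulls of arm $j$. The event $\{N_j\le n\}$ depends on the samples of arm $j$ only through the first $\lfloor n\rfloor$. Total variation is at most $\mathrm{Hel}$, and $\mathrm{Hel}^2$ is subadditive over products. Hence
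$$\text{changing arm } j\text{ from }p\text{ to }q\text{ changes }\mathbb P(N_j\le n)\text{ by at most }\sqrt{nD}.\tag{5}$$

Consider the first $K'=\min\{K,\lfloor A/(16D)\rfloor\}$ rounds, and note that $K'\ge\min\{K,A/(32D)\}$. Put $n=4K'/A$. At most $A/4$ arms can be pulled more than $n$ times. So when all arms have law $p$, the average over $j$ of $\mathbb P(N_j\le n)$ is at least $3/4$.

By (5), in the actual problem the special arm is pulled at most $n\le K'/2$ times with probability at least $1/4$. The expected regret is therefore at least $tK'/8$. ∎

### C.1 Proof of Theorem 7.1, part 2

We may assume that $\omega_m(d/K)>0$. Choose $p,q\in\mathcal P$ with $\bar q<\bar p$ attaining at least half of this supremum. Let $p',q'$ attain $D_m(p,q)$.

The MDP has one state, $d$ actions, and zero cost before step $H$. At step $H$, a hidden action has cost law $q'$ and the others have cost law $p'$. Let $\mathcal F_H=\{f^1,\dots,f^d\}$, where $f^j$ predicts $q$ at action $j$ and $p$ elsewhere. For $h<H$, let $\mathcal F_h$ contain only the constant prediction $q$.

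This class is $m$-complete, and its errors vanish before step $H$. At step $H$, every occupancy is a point mass on one action. An independent sequence cannot repeat an occupancy, so the dimension is at most $d$. Lemma C.1 with $D=D_m(p,q)$ gives the bound. ∎

### C.2 Proof of Theorem 7.2

The argument uses the classical description of the boundary of moment spaces (Karlin and Studden, 1966). Let $J=\lfloor m/2\rfloor$ and $n=\lceil m/2\rceil$. Let $\mathcal P$ consist of the laws that put mass $1/n$ on each of $J$ points $z_1,\dots,z_J\in[0,1]$, with repetitions allowed, and a further $1/n$ on $0$ if $m$ is odd.

*Order $m$.* Consider $\prod_j(z-z_j)^2$, multiplied by $z$ if $m$ is odd. It has degree $m$, is nonnegative on $[0,1]$, and vanishes exactly on the support of the corresponding law $p$. So any $p'\equiv_mp$ is concentrated on that support. Polynomial interpolation then shows that $p'=p$. Hence $D_m=D_\triangle$ on $\mathcal P$.

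For $p,q\in\mathcal P$, wherever $p(z)\ne q(z)$ we have $p(z)+q(z)\le2n|p(z)-q(z)|$. Therefore
$$|\bar p-\bar q|\le\tfrac12\sum_z|p(z)-q(z)|\le nD_m(p,q),$$
and $\omega_m(s)\le ms$.

*Order $m-1$.* Fix $p$ with distinct $z_j\in(0,1)$, and let $\mathbf s$ be the vector of its first $m-1$ moments. We claim that $\mathbf s$ is interior to the convex set of moment vectors of laws on $[0,1]$. Otherwise, a supporting hyperplane would give a nonzero polynomial of degree at most $m-1$ that is nonnegative on $[0,1]$ and vanishes on the support of $p$. Its interior roots would be at least double, so it would have at least $m$ roots with multiplicity. This is impossible.

So a closed ball of some radius $r>0$ about $\mathbf s$ consists of moment vectors. Move $z_1$ by a small $\tau>0$ to obtain $q\in\mathcal P$, with moment vector $\mathbf s'$. Put $\lambda=\|\mathbf s'-\mathbf s\|/r=O_m(\tau)$. Choose laws $\sigma_\pm$ with moment vectors $\mathbf s\pm(\mathbf s'-\mathbf s)/\lambda$. For $\lambda\le1$,
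$$p'=\tfrac12\sigma_++\tfrac12\sigma_-\equiv_{m-1}p,\qquad q'=\tfrac{1+\lambda}2\sigma_++\tfrac{1-\lambda}2\sigma_-\equiv_{m-1}q .$$
Since $|p'-q'|\le\lambda p'$, we get $D_{m-1}(p,q)\le\lambda^2$, while $|\bar p-\bar q|=\tau/n$. Take $\tau$ to be a sufficiently small multiple of $\sqrt s$, depending on $m$. The regret statements follow from Theorem 7.1. ∎

### C.3 Proof of Theorem 7.3

**Lemma C.2.** Let $m\ge2$, $t>0$ and $\tau=t/w$, and suppose $U_\ell$ and $U_{\ell+t}$ are supported in $[0,1]$.

1. $D_m(U_\ell,U_{\ell+t})\gtrsim\min\{m^2\tau^2,\tau,1\}$.
2. There is a law $q'\equiv_mU_\ell$ on $[\ell,\ell+t+w]$ with $D_\triangle(U_{\ell+t},q')\lesssim\min\{m^2\tau^2,\tau\}$.

*Proof.* We use standard facts about the Legendre polynomials $L_j$. They are orthogonal on $[-1,1]$, with $\int L_j^2=2/(2j+1)$ and $L_j(1)=1$. On that interval, $|L_j|\le1$ and $|L_j'|\le j(j+1)/2$. For $|y|\ge1$, we have $|L_j(y)|\le\exp\big(j\sqrt{2(|y|-1)}\big)$.

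*Part 1.* For any polynomial $g$ of degree at most $m/2$, Cauchy–Schwarz gives
$$D_m(p,q)\ge\frac{(p[g]-q[g])^2}{p[g^2]+q[g^2]},\tag{6}$$
because the right side depends only on the first $m$ moments. If $\tau>1/4$, take $g$ to be $z$ minus the midpoint of the two means. This gives $D_m\ge\tau^2/(1/6+\tau^2/2)\gtrsim1$.

Now let $\tau\le1/4$. Map $[\ell,\ell+t+w]$ affinely onto $[-1,1]$. Each law has density $1/(2-u)$ and omits one end piece of length $u=2\tau/(1+\tau)\in[\tau,2\tau]$. Put
$$k=\Big\lfloor\min\Big\{\frac m2,\frac1{2\sqrt\tau}\Big\}\Big\rfloor\ge1,\qquad g=\sum_{j\le k,\ j\text{ odd}}(2j+1)L_j,\qquad S=g(1)\ge\frac{k^2}2 .$$
Since $k(k+1)u\le1$, the derivative bound gives $g\ge S/2$ on $[1-u,1]$. As $g$ is odd, its two expectations differ by at least $uS/2$. Also $\int g^2=2S$, so the denominator in (6) is at most $4S$. Hence
$$D_m\ge u^2S/16\gtrsim\min\{m^2\tau^2,\tau\}.$$

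*Part 2.* If $\tau>1/(6(m+1)^2)$, take $q'=U_\ell$, for which $D_\triangle\le2\tau$.

Otherwise, map the support of $U_{\ell+t}$ onto $[-1,1]$. Then $U_\ell$ becomes uniform on $[-1-2\tau,1-2\tau]$. For $1\le j\le m$, the expectation of $L_j$ under this law is
$$a_j=\frac12\Big(\int_{-1-2\tau}^{-1}L_j-\int_{1-2\tau}^1L_j\Big),\qquad\text{so}\qquad|a_j|\le2e\tau\le6\tau .$$
Let $r=\sum_{j=1}^m(2j+1)a_jL_j$. On $[-1,1]$ we have $|r|\le6\tau(m+1)^2\le1$. So $(1+r)/2$ is the density of a law $q'$, and by orthogonality $q'$ has the required moments. Finally,
$$D_\triangle(U_{\ell+t},q')\le\sum_{j=1}^m(2j+1)a_j^2\le36(m+1)^2\tau^2\le 6\tau. \qquad ∎$$

**Upper bound.** Let $z=c+\min_{a'}\ell_{f_{h+1}}(x',a')$, with $\ell_{f_{H+1}}=0$. Then $z\in[0,1]$. Let $\xi=\xi_{h+1}+\dots+\xi_H$ be independent of $z$. Completeness gives a $g\in\mathcal F_h$ with
$$z+\xi\ \equiv_m\ \ell_g(x,a)+\xi_h+\xi .$$
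Expanding moments and inducting on their order cancels $\xi$. So the law of $z$ agrees to order $m$ with $U_{\ell_g(x,a)}$. The proofs of Lemmas 5.4 and 5.5 therefore apply unchanged to the modified targets and predictions.

The integrand in (3) equals $\ell_g-\ell_{f_h^k}$, where $g$ corresponds to $f^k_{h+1}$. By part 1 of Lemma C.2, its absolute value is
$$\lesssim\frac wm\sqrt{e_h^{f^k}}+e_h^{f^k}.$$
Summing with Cauchy–Schwarz gives $\mathrm{Reg}(K)\lesssim Hw\sqrt{K\Gamma}/m+H\Gamma$, and $Hw=1/2$.

**Lower bound.** Let $\tau=\max\{\sqrt{d/K}/m,\ d/K\}\le1$ and $t=w\tau$. Part 2 of Lemma C.2 gives $q'\equiv_mU_0$ on $[0,2w]$ with $D_\triangle(U_t,q')\lesssim d/K$.

Use one state and $d$ actions. At each step $h$, an independent uniformly random action $j_h$ has cost law $q'$, and the others have cost law $U_t$. The total cost is at most $1$. Let $\mathcal F_h$ consist of the $d$ hypotheses with locations $t\,\mathbf 1\{a\ne j\}$.

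Every hypothesis has minimum location $0$, so the class is $m$-complete. Its dimension is at most $d$, as in Appendix C.1. The observations at the other steps can be treated as internal randomness of a learner for step $h$. So Lemma C.1 gives regret $\gtrsim tK$ at each step. The total is $\gtrsim HtK\gtrsim\sqrt{dK}/m+d$. ∎

### C.4 Proof of Theorem 7.5

The argument follows the pattern of Pareto lower bounds for bandits (Lattimore, 2015). Here $w=1/2$. By Lemma C.2 there is a constant $C_0\ge1$ such that, for each $t\le1/2$, some $q'\equiv_mU_0$ has $D_\triangle(U_t,q')\le C_0m^2t^2$. Put
$$t=\frac{A}{32C_0m^2R},\qquad n=\frac{8R}{At}.$$
For a small enough $c_0$, we have $n\le K/2$.

In the base instance, arm $0$ has cost law $U_{t/2}$ and arms $1,\dots,A$ have cost law $U_t$. Instance $j$ changes arm $j$ to $q'$. The class contains the base instance and, for each $j\ge1$, its modification with $U_0$ at arm $j$. It is $\infty$-complete for the base instance and $m$-complete for the others.

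Regret at most $R$ in the base instance implies that some arm $j\ge1$ has $\mathbb EN_j\le2R/(At)=n/4$. So $\mathbb P(N_j\le n)\ge3/4$. Since $nC_0m^2t^2=1/4$, (5) shows that this event has probability at least $1/4$ in instance $j$. There, every other arm has gap at least $t/2$. The regret is thus at least $Kt/16\gtrsim AK/(m^2R)$. ∎

## D Proof of Theorem 7.4

Both parts use a gadget whose returns are all distinct but whose first $m$ moments carry only one number.

**Lotteries.** Let $l$ be the least integer with $2^l>m$. For $u\in[0,1]$ a multiple of $2^{-n}$, the lottery $\mathrm{Lot}(u)$ flips $n+l$ fair coins, one per step. It offers no decisions, and its state records the lottery's label and the flips so far. The flips determine uniform integers $i\in\{0,\dots,2^n-1\}$ and $j\in\{0,\dots,2^l-1\}$. The only cost, paid at the last step, is
$$\frac14+\frac12\,\mathbf 1\{i<2^nu\}+\frac14\cos\Big(\theta_{u,i}+\frac{2\pi j}{2^l}\Big)\in[0,1].$$
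Fix the phases $\theta_{u,i}$ so that all these values, over all $(u,i,j)$, are distinct. Almost every choice works.

For $r\le m$, the $r$-th power of the cost is a trigonometric polynomial of degree less than $2^l$ in the angle. Its average over $j$ therefore equals its average over the circle and does not depend on the phase. It follows that **the first $m$ moments of $\mathrm{Lot}(u)$ are affine functions of $u$.** In particular, its mean is $\frac14+\frac u2$.

### D.1 The online separation

**The instances.** Let $M$ be the smallest power of two with $M\ge4\sqrt{K/A}$, and let $2^n=4M$. Let $S$ be a random odd integer with $\mathbb P(S=i)$ proportional to $(M-|i|)_+^2$. The normalizing constant is $M(M^2-1)/3$. Shifting $i$ by $2$ changes at most $M+1$ of the numbers $(M-|i|)_+$, each by at most $2$. Hence
$$\mathrm{Hel}^2(S,S-2)\le\frac{12}{M(M-1)}\le\frac{16}{M^2}\le\frac AK .$$

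Episode $k$ starts in its own state $k$, which has a hidden parameter $s_k$. Draw $s_1,\dots,s_K$ independently from the law of $|S|$, and draw a hidden action $a^\star$ uniformly from $A$ actions. Taking action $a$ at state $k$ flips a fair coin for a sign and enters
$$\mathrm{Lot}\Big(\frac12+\frac{\pm s_k-2\cdot\mathbf 1\{a=a^\star\}}{4M}\Big).$$
The horizon is $1+n+l=O(\log(mK))$. Since $s_k\ne0$, the two signs lead to different lotteries, so all coin sequences give different returns.

For $h\ge2$, let $\mathcal F_h$ contain only the true return law. Let $\mathcal F_1$ contain the true return law for each of the $A$ values of $a^\star$, with the given $(s_k)$. This class is $\infty$-complete and has size $A$.

**Upper bound.** Errors occur only at step $1$. For the hypothesis $a'\ne a^\star$, the error is $0$ at actions outside $\{a',a^\star\}$. At those two actions it is $1$ if $s_k=1$ and $2$ otherwise. So an action can appear at most twice in an independent sequence, and the dimension is at most $2A$. Corollary 5.2 gives the stated regret.

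**Lower bound.** By affinity, the first $m$ moments of the predictions do not depend on $(s_k)$. An $m$-moment learner therefore receives the same input on every instance.

Each episode uses a fresh $s_k$. So the label of the lottery entered is an independent copy of $S$ if $a\ne a^\star$, and of $S-2$ otherwise. The rest of the trajectory has a fixed law given this label. The gap is $1/(4M)$. Lemma C.1 with $D=A/K$ shows that the regret, averaged over instances, is at least
$$\frac K{1024M}\ge\frac{\sqrt{AK}}{8192}.$$

### D.2 The offline separation

**The instances.** Take $n=2$ and a large integer $R$. An instance consists of a type, $-$ or $+$, and an injection $\sigma:\{1,\dots,R\}\to\{1,\dots,2R\}$.

There are three *ordinary* lotteries, $\mathrm{Lot}(\frac14)$, $\mathrm{Lot}(\frac12)$ and $\mathrm{Lot}(\frac34)$. A fourth lottery, $\mathrm{Lot}_\circ$, has the same state labels in both types. It pays as $\mathrm{Lot}(0)$ in type $-$ and as $\mathrm{Lot}(1)$ in type $+$.

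The initial state $x$ is uniform on $\{1,\dots,R\}$, and the only decision is at step $1$. Action $0$ leads to a safe state, which enters $\mathrm{Lot}(\frac12)$. Action $1$ leads to the step-$2$ state $\sigma(x)$. Each of the $2R$ numbered step-$2$ states flips a fair coin between two lotteries:

| | State in the image of $\sigma$ | State outside the image |
|---|---|---|
| Type $-$ | $\mathrm{Lot}(\frac14)$ or $\mathrm{Lot}(\frac12)$ | $\mathrm{Lot}(\frac34)$ or $\mathrm{Lot}_\circ$ |
| Type $+$ | $\mathrm{Lot}(\frac12)$ or $\mathrm{Lot}(\frac34)$ | $\mathrm{Lot}(\frac14)$ or $\mathrm{Lot}_\circ$ |

At every numbered state, the average lottery parameter is $\frac38$ in type $-$ and $\frac58$ in type $+$. So action $1$ is better by $\frac1{16}$ in type $-$ and worse by $\frac1{16}$ in type $+$. The horizon is $4+l$.

Let $\Pi$ consist of the two constant policies. Let $\mathcal F$ contain the return laws of the two types for the given $\sigma$. These laws do not depend on the policy, so $\mathcal F$ is realizable.

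The data distributions are as follows:

- $\nu_1$ is uniform over initial states and actions.
- $\nu_2$ puts mass $\frac12$ on the safe state and spreads the rest uniformly over the $2R$ numbered states.
- For $h\ge3$, $\nu_h$ is the occupancy of a uniformly chosen ordinary lottery.

No policy reaches $\mathrm{Lot}_\circ$ or a state outside the image of $\sigma$. Hence $C^\pi\le4$ for all $\pi$. Theorem 6.2 gives the upper bound.

**Lower bound.** Draw $\sigma$ uniformly at random. By affinity, the first $m$ moments of the predictions do not depend on $\sigma$, so an $m$-moment learner receives the same class on every instance. The data from step $1$ and from steps $h\ge3$ have the same law in both types.

Condition on the step-$1$ data, which reveal at most $N$ values of $\sigma$. With probability $1-O(N^2/R)$, the numbered states sampled at step $2$ are distinct from one another and from these values. Their indicators of membership in the image of $\sigma$ are then a sample without replacement. This sample is within total variation $O(N^2/R)$ of independent fair bits.

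With independent fair bits, the next state is uniform over the four lotteries in both types, and the logged probability is $\frac12$. So the two laws of the whole dataset are within total variation $O(N^2/R)$. Choose $R$ so that this is at most $\frac12$.

Suppose the output policy takes action $1$ on a fraction $\alpha$ of the initial states. Its suboptimality is $(1-\alpha)/16$ in type $-$ and $\alpha/16$ in type $+$. The average over the two types is
$$\frac1{32}\big(1-\mathbb E_-\alpha+\mathbb E_+\alpha\big)\ge\frac1{64}.$$
Some instance therefore has expected suboptimality at least $1/64$. ∎
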